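# A One-Exchange Proof for Modal Clustering under a Corrected Reallocation Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dahl (2009) gave a recursion that finds the maximum *a posteriori* (MAP) clustering in a class of univariate product partition models. This paper proves the recursion by a single exchange between two clusters. The assumptions are that the cohesion depends only on cluster size, and that any two clusters can be separated with their sizes preserved and no loss of likelihood. Ties are allowed. Dahl states and uses the second assumption as a consequence of a weaker printed condition. A four-item example shows that the printed condition implies neither this assumption nor the theorem. The correction is the least possible, in that the second assumption is necessary for the algorithm to be valid on all subsamples and for all size-dependent cohesions. It holds in each of Dahl's three models.

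**Keywords:** dynamic programming, exchange argument, maximum a posteriori clustering, maximum likelihood clustering, product partition models

## 1 Introduction

This paper revisits the theorem behind the mode-finding algorithm of Dahl (2009, Theorem 4). With the observations sorted, the theorem says that a best clustering of the first $k$ items is obtained by appending a cluster $\{l+1,\ldots,k\}$ to a best clustering of the first $l$ items, for some $l<k$. The MAP clustering of $n$ items is then found after examining $n(n+1)/2$ candidates.

Dahl's argument rests on two assertions. The first is that two overlapping clusters can be separated, keeping their sizes, without lowering the likelihood. The second is that some mode therefore has no overlapping clusters. The first assertion does not follow from Dahl's Condition 1 as printed, and under that condition the theorem can fail. This paper accordingly takes the first assertion as its hypothesis. The second assertion is then true but needs an argument, because separating two clusters can create new overlaps while leaving the likelihood unchanged. Such ties cannot be dismissed: Dahl's binomial illustration has 4,320 observations with only 101 possible values.

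The passage from two clusters to many is well studied in optimal partitioning (Chakravarty et al. 1982, 1985; Hwang et al. 1985, 1996). Stamm and Schaub (2024, Section 7.7) treat it by induction on the number of clusters. The shortest argument known to the present author that allows ties selects an optimum whose clusters have the least total range. In the Bayesian literature, Rajkowski (2018) proves a separation property of MAP clusters in Gaussian Dirichlet process mixtures. Rajkowski and Noble (2019) extend this to conjugate exponential families with distinct observations, where an exchange gives a strict improvement. The recursion over intervals is classical dynamic programming (Bellman 1961; Jackson et al. 2005).

Like that earlier work, the proof given here applies an exchange to an extremal optimum. The simplification is that it never shows that a whole partition consists of intervals. The recursion needs only the last cluster to be an interval. If a mode keeps as long a final run of items together as possible, then one exchange produces such a cluster.

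Section 2 fixes notation. Section 3 states the conditions, proves the theorem, and compares the proof with the total-range argument. Section 4 verifies the hypothesis for Dahl's models, and Section 5 concludes. The counterexample and the necessity of the hypothesis are in Appendices 6 and 7. The proof of the theorem uses neither appendix.

## 2 Product Partition Models

Let $y_1\le\cdots\le y_n$ be the observations, and write $[k]=\{1,\ldots,k\}$, with $[0]=\emptyset$. A product partition model (Hartigan 1990) assigns to each nonempty $S\subseteq[n]$ a component likelihood $f(\boldsymbol y_S)\ge0$ and a cohesion $h(S)\ge0$. For a partition $\boldsymbol\pi$ of any subset of $[n]$, put

$$
W(\boldsymbol\pi)=\prod_{S\in\boldsymbol\pi}f(\boldsymbol y_S)\,h(S). \tag{1}
$$

On partitions of $[n]$, the posterior probability is proportional to $W$.

**Definition 1 (Modal Partition).** A partition of a set is *modal* if it maximizes $W$ among the partitions of that set.

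The modal partitions of $[n]$ are the MAP clusterings. The modal partitions of $[k]$ are Dahl's incomplete modal partitions, in the sense explained after his Definition 2: they are optimal when the later items are ignored.

## 3 Mode-Finding Procedure

### 3.1 Class of Models

**Definition 2 (Reallocation).** A *pair* consists of two disjoint nonempty subsets of $[n]$. A *reallocation* of a pair is any pair, possibly the same one, with the same union and the same two sizes. Write $L<U$ if every member of $L$ is smaller than every member of $U$. A pair $\{A,B\}$ *overlaps* if neither $A<B$ nor $B<A$.

**Condition 1\*.** Every pair $\{A,B\}$ has a reallocation $\{L,U\}$ with $L<U$ and

$$
f(\boldsymbol y_A)f(\boldsymbol y_B)\le f(\boldsymbol y_L)f(\boldsymbol y_U). \tag{2}
$$

**Condition 2.** The cohesion $h(S)$ is a function of $|S|$.

Condition 2 is Dahl's. Condition 1\* is the property that he asserts directly after his Condition 1 and relies on thereafter. The printed Condition 1 is weaker. It asks only that an overlapping pair have some *different* reallocation that is at least as likely, and so it allows the reallocations to cycle (Appendix 6). If the printed inequality is read as strict, then Condition 1\* follows, since a most likely reallocation of a given pair cannot overlap.

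### 3.2 Algorithm

**Theorem 1.** Assume Conditions 1\* and 2, and let $1\le k\le n$. For each $l<k$, let $\boldsymbol\pi^l$ be any modal partition of $[l]$, with $\boldsymbol\pi^0=\emptyset$. Then at least one of the $k$ candidates

$$
\boldsymbol\pi^l\cup\{\{l+1,\ldots,k\}\},\qquad l=0,\ldots,k-1, \tag{3}
$$

is a modal partition of $[k]$.

*Proof.* Take the least $m\ge0$ such that some modal partition of $[k]$ has a component $A\supseteq\{m+1,\ldots,k\}$. If $m=0$, this partition is the candidate with $l=0$.

Otherwise $m$ lies in another component $B$. Replace $A$ and $B$ by the sets $L<U$ of Condition 1\*. By (2) and Condition 2, the new partition is also modal, so by the choice of $m$, the set $U$ does not contain all of $m,\ldots,k$. But $m,\ldots,k$ are the largest members of $A\cup B$, and $U$ consists of the $|U|$ largest members of $A\cup B$. Hence $U=\{l+1,\ldots,k\}$ for some $l<k$. The other components partition $[l]$, and replacing them by $\boldsymbol\pi^l$ does not decrease $W$. □

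**Algorithm (Dahl 2009).** For $k=1,\ldots,n$, set $\boldsymbol\pi^k$ equal to a candidate in (3) with the largest value of $W$, breaking ties arbitrarily. Return $\boldsymbol\pi^n$.

Under Conditions 1\* and 2, Theorem 1 shows successively that each $\boldsymbol\pi^k$ is modal. Thus $\boldsymbol\pi^n$ is a MAP clustering, found from $1+\cdots+n=n(n+1)/2$ candidates. Taking $h\equiv1$ gives a maximum likelihood clustering under Condition 1\* alone.

The same proof covers the printed Condition 1, together with Condition 2, whenever $[k]$ has only one modal partition. In that case $A$ and $B$ cannot overlap, because the printed condition would supply a second mode. One may therefore take $\{L,U\}=\{A,B\}$.

### 3.3 Comparison

The total-range argument mentioned in Section 1 is recalled here from the optimal partitioning literature, without a precise attribution. Put $d(S)=\max S-\min S$, and choose a mode minimizing $\sum_S d(S)$. For an overlapping pair of its components, verify that

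$$
d(L)+d(U)<d(A\cup B)\le d(A)+d(B).
$$

This contradicts the choice of the mode, so no pair overlaps. It follows that every component is an interval, and the dynamic programming step is applied to the last one.

That argument is already short, and it shares its final step with the proof of Theorem 1. The new proof dispenses with the auxiliary sum, both range inequalities, and the intermediate statement about all components. It inspects only two components, does not ask whether they overlap, and reads the required interval off the result of the exchange. No conclusion is lost: the algorithm outputs intervals, so the existence of a mode without overlaps follows from the theorem.

## 4 Specific Models

Dahl's appendices verify only the printed condition, so Condition 1\* has to be checked for his models. One convexity argument handles all three. The use of convexity in a cluster sum is not new; see Chakravarty et al. (1982, 1985), Dahl (2009, Appendix 9), and Rajkowski and Noble (2019).

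**Proposition 1.** Let $p(y|\phi)=g(y)\exp\{\xi(\phi)y-\psi(\phi)\}$, and let $F_0$ be any prior for which

$$
f(\boldsymbol y_S)=\int\prod_{i\in S}p(y_i|\phi)\,dF_0(\phi) \tag{4}
$$

is finite for every nonempty $S\subseteq[n]$. Then Condition 1\* holds.

*Proof.* Fix a pair $\{A,B\}$, and put $s=\sum_{i\in A\cup B}y_i$ and $c=\prod_{i\in A\cup B}g(y_i)$. Consider a reallocation $\{A',B'\}$ with $|A'|=|A|$, and let $t=\sum_{i\in A'}y_i$. Then $f(\boldsymbol y_{A'})f(\boldsymbol y_{B'})$ equals

$$
G(t)=\iint c\,\exp\bigl\{\xi(\phi)t+\xi(\phi')(s-t)-|A|\psi(\phi)-|B|\psi(\phi')\bigr\}\,dF_0(\phi)\,dF_0(\phi').
$$

The integrand is convex in $t$, and hence so is $G$. Among these reallocations, $G$ is therefore maximized at the smallest or the largest attainable $t$. These values are attained when $A'$ consists of the first $|A|$ or the last $|A|$ members of $A\cup B$, and then $A'<B'$ or $B'<A'$. □

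Dahl's component likelihood, his equation (10), is the chain-rule factorization of (4). His three models correspond to the following choices.

| Model | Sampling distribution | $\xi(\phi)$ |
|---|---|---|
| Normal-normal | mean $\phi$, known variance $\sigma^2$ | $\phi/\sigma^2$ |
| Binomial-beta | $N$ trials, success probability $\phi$ | $\ln\{\phi/(1-\phi)\}$ |
| Gamma-gamma | known shape $a$, mean $a/\phi$, with $y>0$ | $-\phi$ |

In each case $p(y_i|\phi)$ is bounded in $\phi$, so (4) is finite. The cohesions $1$, $\lambda$, and $\eta_0\Gamma(|S|)$ considered by Dahl all satisfy Condition 2. Theorem 1 thus applies to all of these models, including when observations are repeated.

## 5 Conclusion

Under Conditions 1\* and 2, Dahl's recursion follows from one exchange in a suitably chosen mode. Condition 1\* is stronger than Dahl's printed Condition 1, under which the theorem is false in general. It is the property his argument uses, it holds in all three of his models, and it is the weakest condition on the likelihood that validates the algorithm for all subsamples and all size-dependent cohesions.

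## 6 Appendix: The Printed Condition Is Insufficient

Dahl allows the component likelihood to have any form. Take $n=4$, $y_i=i$, $h\equiv1$, and

$$
f(\boldsymbol y_S)=\begin{cases}2&\text{if } |S|=2 \text{ and } S\ne\{1,2\},\\ 1&\text{otherwise.}\end{cases}
$$

Label any overlapping pair so that $\min A<\min B<\max A$, and swap $\min A$ with $\min B$. The result is a different pair, because $\min B$ and $\max A$ now lie in the same set. If $A$ or $B$ has two members, then its maximum is at least 3 and is not moved, so that set differs from $\{1,2\}$ both before and after the swap. The likelihood product is therefore unchanged, and the printed Condition 1 holds. This swap is the one in Dahl's inequality (16), so the test in his Appendix 8 is passed as well.

The partition $\{\{1,3\},\{2,4\}\}$ has $W=4$. The largest values of $W$ on $[1]$, $[2]$, and $[3]$ are $1$, $1$, and $2$. For $k=4$, the candidates (3) thus have $W=1,1,2,2$, and none of them is modal.

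## 7 Appendix: Necessity of Condition 1\*

Dahl's Condition 1 does not involve the cohesion and is inherited by subsamples. The next result shows that any replacement with these two features that validates the algorithm under Condition 2 must imply Condition 1\*.

**Proposition 2.** Condition 1\* holds if and only if, for every nonempty $T\subseteq[n]$ and every cohesion satisfying Condition 2, the algorithm applied to the items of $T$ in increasing order returns a modal partition of $T$.

*Proof.* Condition 1\* is inherited by $T$, so Theorem 1 gives one direction.

Conversely, take a pair $\{A,B\}$ with sizes $a\le b$. Assume $f(\boldsymbol y_A)f(\boldsymbol y_B)>0$, since otherwise (2) is automatic. Let $T=A\cup B$. Give cohesion $M>0$ to sets of size $b$, cohesion $1$ to sets of size $a$ if $a<b$, and cohesion $0$ to all other sets.

The value $W(\{A,B\})$ grows without bound with $M$, while $W$ does not depend on $M$ for partitions with no component of size $b$. For large $M$, every modal partition of $T$ therefore has $W>0$ and a component of size $b$. Its remaining $a$ items form a single component, because smaller sets have cohesion zero. So every modal partition is a reallocation of $\{A,B\}$.

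The algorithm returns components that are consecutive in $T$, so its output is a modal reallocation $\{L,U\}$ with $L<U$. Cancelling the common positive cohesion product from $W(\{A,B\})\le W(\{L,U\})$ gives (2). □
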